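\documentclass[10pt,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator*{\minimise}{minimise}

\newcommand{\Exp}[1]{\mathcal{E}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Tp}{T_{\mathrm p}}
\newcommand{\Tf}{T_{\mathrm f}}
\newcommand{\ud}{u^{\mathrm d}}
\newcommand{\vd}{v^{\mathrm d}}
\newcommand{\ydm}{y^{\mathrm d}_{\mathrm{meas}}}
\newcommand{\up}{u_{\mathrm p}}
\newcommand{\uf}{u_{\mathrm f}}
\newcommand{\yp}{y_{\mathrm p}}
\newcommand{\yf}{y_{\mathrm f}}
\newcommand{\ypm}{y_{\mathrm{p,meas}}}
\newcommand{\yhat}{\hat y_{\mathrm f}}
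\newcommand{\yany}{\check y_{\mathrm f}}
\newcommand{\Gp}{\Gamma_{\mathrm p}}
\newcommand{\Gf}{\Gamma_{\mathrm f}}
\newcommand{\Php}{\Phi_{\mathrm p}}
\newcommand{\Phf}{\Phi_{\mathrm f}}
\newcommand{\Ball}{\mathcal B}
\newcommand{\Good}{\mathcal A}
\newcommand{\eop}{\hfill$\Box$}

\title{\bf Optimal Data-Driven Prediction using Noisy Signal Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal matrix model predicts the response of a linear system from one recorded
trajectory. The best linear unbiased predictor is known when that record is free of
noise. This paper treats an open-loop record of length $K$, from a system of known
order, with i.i.d.\ output noise of known variance $\sigma^2$. Put $\eps^2=\sigma^2/K$.
We give an explicit predictor which, for Gaussian noise, has bias $O(e^{-c/\eps^2})$.
Its covariance is the noise-free optimum plus an explicit $O(\eps^2)$ term, with
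remainder $O(\eps^4)$. Both are optimal over a small neighbourhood of the system. No
predictor of bounded variance has a bias exponent of larger order, and no predictor with
bias $O(\eps^4)$, linear or not, improves the averaged covariance by more than
$O(\eps^4)$. For sub-Gaussian noise our bias and remainder are $O(\eps^3)$. The constants
depend on a conditioning number, which stays bounded as $K$ grows for stable systems
with uniformly exciting inputs of bounded power.
\end{abstract}

\section{Introduction}

Predictive control depends on the quality of its predictions. Willems' fundamental
lemma~\cite{willems} allows them to be formed from Hankel matrices of recorded signals,
known as Signal Matrix Models (SMM). Subspace Predictive Control (SPC)~\cite{spc} and
DeePC~\cite{deepc} are built on such matrices. Measurement noise enters these methods
twice. It corrupts the short window of recent outputs that fixes the initial condition,
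and it corrupts the long record that defines the model.

Smith, Abdalmoaty and Yin~\cite{smith} resolved the first difficulty. Their Theorem~6
gives the best linear unbiased estimate (BLUE) of the future output, and its covariance,
on the assumption that the record is exact. Experimental records, including the one
simulated in~\cite{smith}, do not meet this assumption.

Several methods address noisy records. Maximum likelihood and minimum mean-square error
combinations of the data columns are derived in~\cite{yinml,yinmse}. There the error
distribution is calculated for a given combination, and the optimum in~\cite{yinmse}
involves the unknown observability matrix. The closest extension of~\cite{smith}
is~\cite{mazare}, which applies the BLUE after a truncated singular value decomposition.
Its unbiasedness statement treats the truncated model as exact. Perturbation bounds are
given in~\cite{kaviani,depersis}, and asymptotic errors of particular single-step and
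multi-step predictors in~\cite{somalwar}. Lower bounds on the control cost, with the
state measured, appear in~\cite{he}. To our knowledge the optimal bias and covariance
for the problem of~\cite{smith} with a noisy record have not been determined.

One may also identify a model efficiently~\cite{ljung,wnsf} and substitute it into the
BLUE. Error expansions for substituted predictors are classical~\cite{kackar}. However,
nonlinear estimation generally leaves a bias of order $1/K$~\cite{box}. A bias of this
size in the predictor matrix shifts the prediction covariance at order $1/K$, which is
the order of the whole cost of not knowing the model. Efficiency alone is therefore not
enough.

We remove the assumption of an exact record. Theorem~\ref{t:upper} gives the bias and
covariance of a predictor that reduces to that of~\cite{smith} when the record is
noise-free. Theorem~\ref{t:lower} gives matching local lower bounds for Gaussian noise,
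in which nonlinear and randomised predictors also compete. It also shows that exact
unbiasedness with finite variance is then impossible.

The construction adds \emph{imaginary} noise to the record. This device comes from the
measurement error literature~\cite{stefanski,novick}, where it gives unbiased estimates
of entire functions of a Gaussian mean. The link between unbiasedness and entire
functions is also due to~\cite{stefanski}; see~\cite{koltchinskii} for a different
approach to bias reduction. Our predictor has singularities, and the dimension of the
data grows with $K$, so these issues have to be controlled. We also use the subspace
step of~\cite{verhaegen}, Gauss--Newton steps transversal to the changes of state basis
as in~\cite{mckelvey}, and the integration by parts behind the van Trees
inequality~\cite{gill}.

\subsection{Notation}

Expectation is written $\Exp{\cdot}$. The Euclidean and spectral norms are $\|\cdot\|$,
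the smallest singular value is $s_{\min}$, and $\dagger$ is the pseudo-inverse. The
symbol $\top$ is the plain transpose, \emph{without conjugation} for complex matrices.
The derivative of $F$ at $\vt$ in the direction $\delta$ is $F'(\vt)\delta$, and
$\partial_j$ is the derivative in the $j$th entry of $\vt$.

A \emph{constant} is a positive number that depends only on $n_u$, $n_y$, $n_x$, $\Tp$,
$\Tf$, $\Sigma_v$ and $\gamma$, all defined in Section~\ref{s:setup}. The letter $c$ is a
constant that may change between occurrences, and $O(t)$ is a quantity of norm at most
$ct$. All bounds are therefore non-asymptotic.

\section{Data-Driven Prediction}
\label{s:setup}

\subsection{Problem Formulation}

The unknown system has $n_u$ inputs, $n_y$ outputs and order $n_x\ge1$,
\[
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k).
\]
An experiment applies a known deterministic input $\ud(1),\dots,\ud(K)$ from an unknown
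initial state, which we write as $\sqrt K\xi$. The unknowns are collected in a vector
$\theta=(A,B,C,D,\xi)$, and $\mu(\theta)\in\mathbb R^{n_yK}$ is the stacked noise-free
output. The record is
\[
\ydm=\mu(\theta)+\vd,
\]
where the $\vd(k)$ are i.i.d.\ and sub-Gaussian, with mean zero and covariance
$\sigma^2I$. Any known positive definite covariance takes this form after a change of
output coordinates. We put $\eps=\sigma/\sqrt K$.

The prediction window has $\Tp\ge1$ past and $\Tf\ge1$ future samples, with $T=\Tp+\Tf$.
Its stacked input is $u=(\up,\uf)$ and its unknown initial state is $x$. Then
\[
\begin{bmatrix}\yp\\ \yf\end{bmatrix}=\Gamma x+\Phi u
=\begin{bmatrix}\Gp\\ \Gf\end{bmatrix}x+\begin{bmatrix}\Php\\ \Phf\end{bmatrix}u ,
\]
where $\Gamma$ has block rows $C,CA,\dots,CA^{T-1}$, and $\Phi$ is the block lower
triangular Toeplitz matrix with first block column $D,CB,\dots,CA^{T-2}B$. We measure
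$\ypm=\yp+v$. The noise $v$ is independent of $\vd$, with mean zero and positive definite
covariance $\Sigma_V=I_{\Tp}\otimes\Sigma_v$. The online data and their second moment are
\[
z=\begin{bmatrix}u\\ \ypm\end{bmatrix},\qquad S=\Exp{zz^\top}.
\]

\begin{problem}[Prediction from a noisy record]
\label{p:predict}
Estimate $\yf$ from $\ud$, $\ydm$ and $z$, with $n_x$, $\sigma$ and $\Sigma_v$ known.
\end{problem}

Bias and covariance are taken over both noise sources and any randomisation in the
predictor, with $\theta$, $x$ and the inputs fixed.

\subsection{Willems' Fundamental Lemma}

Let $H(y)$ be the Hankel matrix of a length-$K$ signal $y$, with $T$ block rows and
$M=K-T+1$ columns. Put $H_u=H(\ud)$, and let the columns of $X$ be the first $M$ states
of the experiment. Then
\begin{equation}
\label{e:data}
H(\mu)=\Gamma X+\Phi H_u .
\end{equation}
We assume that $\Gp$ has full column rank and that
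$\left[\begin{smallmatrix}X\\H_u\end{smallmatrix}\right]$ has full row rank. These rank
conditions also underlie~\cite{smith}. The second holds if $(A,B)$ is controllable and
$\ud$ is persistently exciting of order $T+n_x$~\cite{willems}. It implies that the
noise-free data columns span all trajectories of length $T$.

With noise the conditions must be quantified. The \emph{conditioning number}
$\gamma\ge1$ is a common upper bound for
\begin{equation}
\label{e:gamma}
\|\theta\|,\quad \|x\|,\quad \|u\|,\quad \sigma,\quad \frac{\|\ud\|}{\sqrt K},\quad
\sum_{k=0}^{K-1}\|A^k\|,\quad \frac1{s_{\min}(\Gp)},\quad
\frac{\sqrt K}{s_{\min}\left(\left[\begin{smallmatrix}X\\H_u\end{smallmatrix}\right]\right)},
\end{equation}
chosen so that $\Exp{\exp(\|\vd(k)\|^2/(\gamma\sigma)^2)}\le2$ if $\sigma>0$. The
predictor does not use $\gamma$.

Every system and experiment satisfying our assumptions has a finite $\gamma$, whether or
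not $A$ is stable. The results thus cover $\sigma\to0$ at any fixed $K$. They also cover
$K\to\infty$ at any fixed noise level, provided that $A$ is stable, the input power is
bounded, and the excitation is uniform in the sense that the last entry
of~(\ref{e:gamma}) is bounded.

\subsection{Prediction with a Noise-Free Record}

Define $\Omega=(\Gp^\top\Sigma_V^{-1}\Gp)^{-1}$ and
\begin{equation}
\label{e:E}
E_y=\Gf\Omega\Gp^\top\Sigma_V^{-1},\qquad
E=\begin{bmatrix}\Phf-E_y\Php & E_y\end{bmatrix}.
\end{equation}
Because $E_y\Gp=\Gf$,
\begin{equation}
\label{e:oracle}
Ez-\yf=E_yv,\qquad \cov(Ez)=\Sigma_0:=\Gf\Omega\Gf^\top .
\end{equation}
The estimate $Ez$ is the BLUE of~\cite[Theorem~6]{smith}. There it is computed from LQ
factors of the noise-free signal matrices, and the matrices called $L_{y\mathrm p}$ and
$\Psi$ are $\Gp$ and $\Gf$ in a particular state basis. With a noisy record, $E$ has to
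be estimated.

\section{Optimal Multi-step Prediction}

Draw $\tilde v\sim\mathcal N(0,\sigma^2I_{n_yK})$ independently of the data, and form
\begin{equation}
\label{e:Z}
\ydm+i\tilde v=\mu(\theta)+Z,\qquad Z=\vd+i\tilde v .
\end{equation}
We have $\Exp{ZZ^\top}=0$, so terms that are quadratic in $Z$ cause no bias. If $\vd$ is
Gaussian then $e^{i\phi}Z$ has the same law as $Z$, and the same is true of terms of
every positive degree. Taking a real part at the end removes $\tilde v$ from the linear
term, so the added noise costs no variance at leading order. To use these facts we need
an efficient estimate of $E$ that is a holomorphic function of the record.

\subsection{Derivation of a Complex-Valued Formulation}

The formulae for $\mu$, $X$, $\Gamma$, $\Phi$ and $E$ also make sense at a complex
parameter $\vt$. Let $J=\mu'(\vt)$, and let $J_b$ consist of its columns for $(B,D,\xi)$.
Define the matrix $L$ by $L\delta=\vect(\Gamma^\top(\Gamma'\delta))$. The Gauss--Newton
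step $\delta(\vt,y)$ for a record $y\in\mathbb C^{n_yK}$ is the solution of
\begin{equation}
\label{e:GN}
J^\top J\delta=J^\top(y-\mu),\qquad L\delta=0,
\end{equation}
with $J$, $L$ and $\mu$ evaluated at $\vt$. The second equation removes the freedom in
the state basis.

Let $\Pi$ be the orthogonal projector onto the null space of $H_u$. The subscripts $-$
and $+$ denote deletion of the last and of the first block row, respectively. We define
$f(y)$ in four steps.
\begin{enumerate}
\item Form $W(y)=H(y)\Pi H(y)^\top/K$. Let $\hat\Gamma$ be a basis of the invariant
subspace for its $n_x$ eigenvalues of largest modulus. Let $\hat C$ be the first block
row of $\hat\Gamma$, and
$\hat A=(\hat\Gamma_-^\top\hat\Gamma_-)^{-1}\hat\Gamma_-^\top\hat\Gamma_+$.
\item With $(\hat A,\hat C)$ fixed, $\mu$ is linear in $(B,D,\xi)$, with matrix $J_b$.
Estimate these parameters by $(J_b^\top J_b)^{-1}J_b^\top y$. This completes a parameter
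vector $\vt_0$.
\item Put $\vt_1=\vt_0+\delta(\vt_0,y)$.
\item Put $f(y)=E(\vt_1)+E'(\vt_1)\delta(\vt_1,y)$.
\end{enumerate}
We set $f(y)=0$ if the invariant subspace or a later quantity is not uniquely defined.
We also \emph{truncate}, setting $f(y)=0$ if $\sigma>0$ and the result has norm above
$1/\eps$. The calculation takes one eigendecomposition, four linear solves and an
evaluation of~(\ref{e:E}) and its derivative. Its cost is linear in $K$.

The basis in Step~1 does not matter. For invertible $R$, the linear map
\[
\vt=(A,B,C,D,\xi)\ \mapsto\ \vt^R=(R^{-1}AR,\,R^{-1}B,\,CR,\,D,\,R^{-1}\xi)
\]
preserves $\mu$ and $E$, and replaces $\Gamma$ by $\Gamma R$. Hence
$\delta(\vt^R,y)=\delta(\vt,y)^R$, and Step~4 gives the same value at $\vt_1^R$ as at
$\vt_1$. Replacing $\hat\Gamma$ by $\hat\Gamma R$ only replaces $\vt_0$ by $\vt_0^R$. The
directions tangent to these changes of basis are
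\[
\nu_\vt(R)=\tfrac{d}{dt}\vt^{I+tR}\big|_{t=0}=(AR-RA,\,-RB,\,CR,\,0,\,-R\xi).
\]
The next lemma shows that the steps are well conditioned. All proofs are in the Appendix.

\begin{lemma}
\label{l:cond}
There is a constant $\rho$ such that, on the complex ball $\|\vt-\theta\|<4\rho$:
\begin{itemize}
\item[a)] the functions $\mu/\sqrt K$, $X/\sqrt K$, $E$, $(J_b^\top J_b/K)^{-1}$ and
$N:=(J^\top J/K+L^\top L)^{-1}$ are holomorphic and $O(1)$;
\item[b)] the unique solution of~(\ref{e:GN}) is $\delta=NJ^\top(y-\mu)/K$;
\item[c)] $Q:=NJ^\top J/K$ satisfies $E'Q=E'$, and for every $\delta$ we have
$(I-Q)\delta=\nu_\vt(R)$ with $R=O(\|\delta\|)$.
\end{itemize}
\end{lemma}

\subsection{Optimal multi-step predictor}

Our solution to Problem~\ref{p:predict} is
\begin{equation}
\label{e:predictor}
\yhat=\hat Ez,\qquad \hat E=\real f(\ydm+i\tilde v).
\end{equation}
A single draw of $\tilde v$ is used. The cost of the noise in the record is described by
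\begin{equation}
\label{e:Delta}
\Delta=\sigma^2\sum_{j,l}\big[(J^\top J)^\dagger\big]_{jl}\,(\partial_jE)\,S\,(\partial_lE)^\top
=\eps^2\sum_{j,l}N_{jl}\,(\partial_jE)\,S\,(\partial_lE)^\top ,
\end{equation}
evaluated at $\theta$. To see that the two sums agree, use $J^\top=J^\top JJ^\dagger$ and
$E'Q=E'$ to write
\begin{equation}
\label{e:f1}
f_1(\vd):=E'NJ^\top\vd/K=E'J^\dagger\vd .
\end{equation}
The vectors $J^\dagger\vd$ and $NJ^\top\vd/K$ have covariances $\sigma^2(J^\top J)^\dagger$
and $\eps^2QN$, so both sums equal $\Exp{f_1(\vd)Sf_1(\vd)^\top}$. In particular
$\Delta=O(\eps^2)$.

\begin{theorem}
\label{t:upper}
Under the assumptions of Section~\ref{s:setup}, the predictor~(\ref{e:predictor}) has the
following properties.
\begin{itemize}
\item[a)] If $\sigma=0$ then $\yhat=Ez$, the BLUE, with covariance $\Sigma_0$.
\item[b)] If $\sigma>0$ then
\[
\Exp{\yhat}-\yf=O(\eps^3),\qquad \cov(\yhat)=\Sigma_0+\Delta+O(\eps^3).
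\]
\item[c)] If $\sigma>0$ and $\vd$ is Gaussian then
\[
\Exp{\yhat}-\yf=O(e^{-c/\eps^2}),\qquad \cov(\yhat)=\Sigma_0+\Delta+O(\eps^4).
\]
\end{itemize}
\end{theorem}

Knowledge of the order can be dropped at a small cost. If $n_x$ is replaced by the number
of eigenvalues of $W$ with modulus above $\sqrt\eps$, then {\it b)} and {\it c)} still
hold, with the bias in {\it c)} weakened to $O(e^{-c/\eps})$. This is proved together
with the theorem.

\subsection{Lower bounds}

A predictor tuned to one system can be perfect there, so comparisons must be made over a
neighbourhood. Keep $\ud$ and $u$ fixed, and let $\Ball$ be the real ball of radius $r$
about $(\theta,x)$. By Lemma~\ref{l:cond} and its proof there is a constant $r_0\le\rho$
such that, for $r\le r_0$, the number $2\gamma$ is a conditioning number at every point
of $\Ball$. Theorem~\ref{t:upper} then holds uniformly on $\Ball$. Let $\pi$ be the
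probability density on $\Ball$ proportional to $(r^2-d^2)^2$, where $d$ is the distance
to the centre.

\begin{theorem}
\label{t:lower}
Let $\vd$ and $v$ be Gaussian, $\sigma>0$ and $0<r\le r_0$, and allow constants to depend
also on $r$. Let $\yany$ be any measurable, possibly randomised, function of $(\ydm,z)$
whose bias has norm at most $\beta\le1$ throughout $\Ball$.
\begin{itemize}
\item[a)] For every real unit vector $w$,
\[
\int_\Ball\pi\,\var(w^\top\yany)\ \ge\ \int_\Ball\pi\,w^\top(\Sigma_0+\Delta)w\ -\ c(\beta+\eps^4).
\]
\item[b)] If $\|\cov(\yany)\|\le\lambda$ at the centre of $\Ball$, where $\lambda\ge1$, then
\[
\beta\ \ge\ \big(\lambda e^{1/\eps^2}\big)^{-c}.
\]
In particular no predictor of finite variance is unbiased on $\Ball$.
\end{itemize}
\end{theorem}

For Gaussian noise the two theorems match. As $\eps\to0$ the smallest worst-case bias on
$\Ball$ that is compatible with bounded variance is $\exp(-\Theta(K/\sigma^2))$. Among
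predictors with bias $O(\eps^4)$, the smallest averaged covariance is the average of
$\Sigma_0+\Delta$, up to $O(\eps^4)$. The predictor~(\ref{e:predictor}) achieves both. A
term linear in $\beta$ is needed in {\it a)} when $\Sigma_0\ne0$, as one sees by
multiplying $\yhat$ by a factor slightly below one.

The ball allows the initial state of the experiment to vary by $r\sqrt K$, but the bounds
do not rely on this. Suppose that the experiment is known to start at rest and that
$\|\ud(k)\|\le\gamma$ for all $k$. We show in the Appendix that Theorem~\ref{t:lower}
then holds with $\xi=0$ fixed, with $\beta+\eps^4$ replaced by $\beta+\eps^4+\eps^2/K$.

\section{Signal Matrix Model Predictive Control}

The matrix $\hat E$ is computed offline, and can replace the noise-free predictor in the
controller of~\cite{smith}. Let $P_y$ and $P_u$ be positive definite weights, and let
$\mathcal U$ and $\mathcal Y$ be constraint sets.

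\begin{problem}[SMM predictive control with a noisy record]
At each time step, solve
\begin{align*}
\minimise_{\uf,\,\yhat}\quad & \yhat^\top P_y\,\yhat+\uf^\top P_u\,\uf\\
\text{subject to:}\quad & \yhat=\hat E\begin{bmatrix}\up^\top&\uf^\top&\ypm^\top\end{bmatrix}^\top,
\quad \uf\in\mathcal U,\quad \yhat\in\mathcal Y .
\end{align*}
\end{problem}

The online problem has the same size as in~\cite{smith} and no regularisation weights.
The predictor is causal, because the $\uf$ block of $E(\vt)$ is block lower triangular
for every $\vt$, and hence so is that of $\hat E$. Our theorems concern a prescribed
input. They do not assert unbiasedness for an input chosen from the noisy data, or
closed-loop optimality.

\subsection{First-order demonstration}

Take a scalar system with $0<|A|<1$, $B\ne0$, $C=1$ and $D=0$. Let $\Tp=\Tf=1$, $u=0$ and
$\Sigma_v=\sigma^2$, with Gaussian noise. The experiment starts at rest and uses a
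realisation of unit variance white Gaussian noise as its input. Then $Ez=A\,\ypm$ and
$\Sigma_0=A^2\sigma^2$.

Fix the state basis by $C=1$. Summing products of the derivatives of the impulse response
$BA^{k-1}$ shows that the $(A,B)$ block of $J^\top J/K$ converges almost surely to
\[
\begin{bmatrix}
B^2(1+A^2)/(1-A^2)^3 & AB/(1-A^2)^2\\
AB/(1-A^2)^2 & 1/(1-A^2)
\end{bmatrix},
\]
while its coupling to $(D,\xi)$ vanishes. The first diagonal entry of the inverse is
$(1-A^2)^3/B^2$. Thus the bias of~(\ref{e:predictor}) decays exponentially in $K$, and
\[
\var(\yhat)=A^2\sigma^2+\frac{\sigma^2(1-A^2)^3}{KB^2}\,(x^2+\sigma^2)+o(1/K).
\]
The $x^2$ term is the effect of the model error on the true trajectory. The $\sigma^2$
term is its effect on the online noise. For comparison, the SPC least-squares coefficient
of $\ypm$ converges to $Ap/(p+\sigma^2)$, with $p=B^2/(1-A^2)$. Its systematic error
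remains however long the record is.

\section{Conclusions}

Gaussian noise in the record changes the optimal prediction problem in two ways. Zero
bias has to be relaxed to exponentially small bias, and the covariance increases by
$\Delta$. One predictor attains both limits, and it has the same leading covariance for
every sub-Gaussian noise law.

The bias exponent has been determined only up to a constant factor, and the constants
have not been optimised. For systems that are not asymptotically stable $\gamma$ grows
with $K$, so the results are then small-noise statements. Process noise, closed-loop
records and unknown noise variance are not covered.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{l:cond}}

Let $\|\tilde A-A\|\le1/(2\gamma)$. Taking norms in
$\tilde A^k=A^k+\sum_{j<k}A^{k-1-j}(\tilde A-A)\tilde A^j$ and summing gives
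$\sum_{k<K}\|\tilde A^k\|\le2\gamma$. By Young's convolution inequality the polynomials
$\mu$ and $X$ are therefore $O(\sqrt K)$ on a complex ball of constant radius about
$\theta$. By Cauchy's estimates so are their derivatives of any fixed order, on a smaller
ball. On that ball the matrices
\[
\Gp^\top\Sigma_V^{-1}\Gp,\qquad \Gamma^\top\Gamma,\qquad J^\top J/K+L^\top L,\qquad J_b^\top J_b/K
\]
have $O(1)$ Lipschitz constants. At $\theta$ they are real and symmetric. We show that
there each is at least $cI$. Their inverses are then $O(1)$ on a ball of constant radius,
which gives {\it a)}.

For the first two matrices this follows from $s_{\min}(\Gp)\ge1/\gamma$. The fourth is a
principal submatrix of the third, because $\Gamma$ does not depend on $(B,D,\xi)$.

For the third, take a real direction $\delta=(\dot A,\dot B,\dot C,\dot D,\dot\xi)$, and
write $\dot\Gamma=\Gamma'\delta$ and $\dot\Phi=\Phi'\delta$. Let $P^\perp$ be the
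orthogonal projector onto $\range(\Gamma)^\perp$. Differentiating~(\ref{e:data}) gives
\[
P^\perp H(J\delta)=P^\perp\begin{bmatrix}\dot\Gamma&\dot\Phi\end{bmatrix}
\begin{bmatrix}X\\H_u\end{bmatrix}.
\]
Since $\|H(y)\|\le\sqrt T\|y\|$, it follows that
\begin{equation}
\label{e:coercive}
\big\|P^\perp\begin{bmatrix}\dot\Gamma&\dot\Phi\end{bmatrix}\big\|
\le\gamma\sqrt T\,\|J\delta\|/\sqrt K .
\end{equation}

We claim that the linear map
$(\dot A,\dot B,\dot C,\dot D)\mapsto(\Gamma^\top\dot\Gamma,P^\perp\dot\Gamma,P^\perp\dot\Phi)$
is injective. Note that $\Gamma_-$ contains $\Gp$, so it has full column rank. If the
image is zero then $\dot\Gamma=0$, and so $\dot C=0$. Differentiating
$\Gamma_-A=\Gamma_+$ gives $\dot A=0$. Suppose that $\dot\Phi\ne0$. As it is block lower
triangular and Toeplitz, it has a nonzero column whose first $T-1$ blocks vanish. This
column lies in $\range(\Gamma)$, contradicting the rank of $\Gamma_-$. Hence $\dot\Phi=0$.
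Its first block column consists of $\dot D$ and $\Gamma_-\dot B$, which proves the claim.

This map does not involve $K$. It depends continuously on $(A,B,C,D)$ in the compact set
where the norm is at most $\gamma$ and $s_{\min}(\Gp)\ge1/\gamma$. Its smallest singular
value is therefore at least a constant, and~(\ref{e:coercive}) gives
\[
(\dot A,\dot B,\dot C,\dot D)=O\big(\|J\delta\|/\sqrt K+\|L\delta\|\big).
\]
The same bound follows for $\dot\xi$, because $J=O(\sqrt K)$ and the first $\Tp$ blocks
of $J(0,0,0,0,\dot\xi)$ form $\sqrt K\,\Gp\dot\xi$. This proves {\it a)}.

For {\it b)}, differentiating with respect to the state basis gives
\[
J\nu_\vt(R)=0,\qquad E'\nu_\vt(R)=0,\qquad L\nu_\vt(R)=\vect(\Gamma^\top\Gamma R).
\]
Any solution of~(\ref{e:GN}) satisfies $(J^\top J/K+L^\top L)\delta=J^\top(y-\mu)/K$.
Conversely, multiplying this equation by $\nu_\vt(R)^\top$ gives
$\vect(\Gamma^\top\Gamma R)^\top L\delta=0$ for all $R$. Thus $L\delta=0$,
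and~(\ref{e:GN}) holds.

For {\it c)}, put $R=(\Gamma^\top\Gamma)^{-1}\Gamma^\top(\Gamma'\delta)$. The vector
$\delta-\nu_\vt(R)$ solves~(\ref{e:GN}) when $y-\mu=J\delta$. By {\it b)} it equals
$Q\delta$, and $E'Q=E'$ follows. \eop

\subsection{Proof of Theorem~\ref{t:upper}}

In this proof, quantities written without an argument are evaluated at $\theta$. For
$Z\in\mathbb C^{n_yK}$ write $W(\mu+Z)-W(\mu)=\Xi_1+\Xi_2$, with $\Xi_1$ linear and
$\Xi_2$ quadratic in $Z$. Define
\[
\eta(\vt)=\mu(\vt)^\top Z/K,\qquad
\bar\eta=\sup_{\|\vt-\theta\|\le2\rho}|\eta(\vt)|,\qquad
\tau(Z)=\|\Xi_1\|+\|\Xi_2\|+\bar\eta .
\]
The function $\tau$ is continuous. For complex $|t|\le1$ we have
$\tau(tZ)\le|t|\tau(Z)$, with equality if $|t|=1$. On $\|\vt-\theta\|\le\rho$, Cauchy's
estimates show that $\nabla\eta(\vt)=J(\vt)^\top Z/K$ and its derivatives of fixed order
are $O(\bar\eta)$. The derivatives of the functions in Lemma~\ref{l:cond}{\it a)} are
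$O(1)$ there.

\medskip\noindent{\it 1) A deterministic expansion.}
We show that there is a constant $\tau_0\le1$ with the following property. On
$\{\tau<2\tau_0\}$ the value of $f(\mu+Z)$ before truncation is defined and holomorphic
in $Z$, and
\begin{equation}
\label{e:expand}
f(\mu+Z)=E+f_1(Z)+f_2(Z)+O(\tau^3).
\end{equation}
Here $f_1$ is the linear map in~(\ref{e:f1}), $f_2$ is a homogeneous quadratic polynomial
in $Z$, and $f_j(Z)=O(\bar\eta^{\,j})$ for all $Z$. We take $\tau_0$ small enough for all
parameters below to lie within $\rho$ of $\theta$.

By~(\ref{e:data}), $W(\mu)=\Gamma X\Pi X^\top\Gamma^\top/K$. For real $p$,
\[
\|\Pi X^\top p\|=\min_{p'}\|X^\top p+H_u^\top p'\|\ge\sqrt K\|p\|/\gamma .
\]
So $W(\mu)$ is real symmetric, its range is $\range(\Gamma)$, and its $n_x$ nonzero
eigenvalues are at least $\gamma^{-4}$. For $\tau\le\gamma^{-4}/4$ the matrix
\[
P=I-\frac1{2\pi i}\oint_{|s|=\gamma^{-4}/2}\big(sI-W(\mu+Z)\big)^{-1}ds
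\]
is holomorphic in $Z$. By continuity along the segment from $0$ to $Z$ it has rank $n_x$,
so it is the spectral projector for the $n_x$ eigenvalues of largest modulus. The
resolvent identity gives $P\Gamma=\Gamma+O(\tau)$. We may therefore use
$\hat\Gamma=P\Gamma$ in Step~1, and $(\hat A,\hat C)=(A,C)+O(\tau)$.

Put $\bar\vt=(\hat A,B,\hat C,D,\xi)$. The error in $(B,D,\xi)$ after Step~2 is
\[
\big(J_b(\bar\vt)^\top J_b(\bar\vt)\big)^{-1}J_b(\bar\vt)^\top\big(\mu-\mu(\bar\vt)+Z\big)=O(\tau).
\]
Hence $\vt_0=\theta+O(\tau)$.

Let $a=NJ^\top Z/K$, which is $O(\bar\eta)$. Taylor's theorem gives
$\mu-\mu(\vt_0)=J(\vt_0)(\theta-\vt_0)+O(\sqrt K\tau^2)$. By Lemma~\ref{l:cond}{\it b)},
\[
\delta(\vt_0,\mu+Z)=Q(\vt_0)(\theta-\vt_0)+N(\vt_0)\nabla\eta(\vt_0)+O(\tau^2)
=Q(\theta)(\theta-\vt_0)+a+O(\tau^2).
\]
Lemma~\ref{l:cond}{\it c)} now gives $\vt_1=\theta+a+\nu_\theta(R)+O(\tau^2)$ with
$R=O(\tau)$. All four steps are thus defined and holomorphic in $Z$. Moreover Step~4 may
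be evaluated at
\[
\vt_*=\vt_1^{\,I-R}=\theta+a+O(\tau^2).
\]
Its value is $F(\vt_*)+F_Z(\vt_*)$, where
\[
F(\vt)=E(\vt)+E'(\vt)N(\vt)J(\vt)^\top\big(\mu-\mu(\vt)\big)/K,\qquad
F_Z(\vt)=E'(\vt)N(\vt)\nabla\eta(\vt).
\]
The function $F$ does not depend on $Z$ and has $O(1)$ derivatives. It satisfies
$F(\theta)=E$ and $F'(\theta)=E'-E'Q=0$. The function $F_Z$ is linear in $Z$, has
$O(\bar\eta)$ derivatives, and satisfies $F_Z(\theta)=f_1(Z)$. Taylor expansion
proves~(\ref{e:expand}), with
\[
f_2(Z)=\tfrac12F''(\theta)[a,a]+F_Z'(\theta)a .
\]
Taking $Z=0$ proves part {\it a)} of the theorem.

\medskip\noindent{\it 2) Concentration.}
Now let $\sigma>0$ and let $Z$ be as in~(\ref{e:Z}). We use three standard
facts~\cite[Sections~2.6--2.8]{vershynin}, applied to real and imaginary parts. The
squared sub-Gaussian norm of a sum of independent centred variables is at most an
absolute constant times the sum of their squared norms. The sub-exponential norm of a
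product is at most the product of the sub-Gaussian norms. Finally, a sum of at most $K$
independent centred variables of sub-exponential norm at most $b$ exceeds $t$ in modulus
with probability at most $2\exp(-c\min\{t^2/(Kb^2),t/b\})$.

By the first fact, $p^\top Z$ has sub-Gaussian norm $O(\sigma\|p\|)$ for each fixed $p$.
So the entries of $\Xi_1$, and $\eta(\vt)$ for each $\|\vt-\theta\|<4\rho$, have
sub-Gaussian norm $O(\eps)$. By the mean value property, $\bar\eta$ is at most a constant
times the average of $|\eta|$ over that ball. By the triangle inequality, $\bar\eta$ also
has sub-Gaussian norm $O(\eps)$.

Write $\Pi=I-UU^\top$, where $U$ has $n_uT$ orthonormal columns. Then
\[
\Xi_2=H(Z)H(Z)^\top/K-\big(H(Z)U/\sqrt K\big)\big(H(Z)U/\sqrt K\big)^\top .
\]
The entries of $H(Z)U/\sqrt K$ have sub-Gaussian norm $O(\eps)$. An entry of
$H(Z)H(Z)^\top$ is a sum of $M$ products of two components of $Z$. Each product is
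centred, because $\Exp{ZZ^\top}=0$, and has sub-exponential norm $O(\sigma^2)$. Grouping
the columns by their index modulo $T$ splits the sum into $T$ sums of independent terms.
The third fact and $\sigma\le\gamma$ now give
\begin{equation}
\label{e:tail}
\Pr(\tau\ge t)=O(e^{-ct^2/\eps^2}),\qquad 0<t\le1 .
\end{equation}
Let $\Good=\{\tau\le\tau_0\}$. Its complement has probability $O(e^{-c/\eps^2})$, and
$\Exp{1_\Good\tau^j}=O(\eps^j)$ for $1\le j\le4$.

\medskip\noindent{\it 3) Moments.}
If $\eps$ exceeds a given constant then $\hat E=O(1)$ by truncation, and all claims hold
trivially. We may therefore assume that $\eps$ is so small that there is no truncation on
$\{\tau<2\tau_0\}$.

Put $\tilde E=\hat E-E$. By~(\ref{e:oracle}), $\yhat-\yf=E_yv+\tilde Ez$, and $\tilde E$
is independent of $v$. Hence
\begin{equation}
\label{e:moments}
\Exp{\yhat}-\yf=\Exp{\tilde E}\Exp z,\qquad
\cov(\yhat)=\Sigma_0+\Exp{\tilde ES\tilde E^\top}
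+O\big(\|\Exp{\tilde E}\|+\|\Exp{\tilde E}\|^2\big).
\end{equation}
We have $\tilde E=O(1/\eps)$ everywhere, and $f_1(Z)$ and $f_2(Z)$ have $O(1)$ fourth
moments. By the Cauchy--Schwarz inequality, the complement of $\Good$ contributes only
$O(e^{-c/\eps^2})$ to the first and second moments of these three matrices.

Let $q(Z)=f(\mu+Z)-E-f_1(Z)$. Because $f_1$ has real coefficients,
\begin{equation}
\label{e:split}
\tilde E=f_1(\vd)+\real q(Z).
\end{equation}
On $\Good$ the two terms are $O(\tau)$ and $O(\tau^2)$, respectively. This gives
$\Exp{\tilde ES\tilde E^\top}=\Delta+O(\eps^3)$. Since $\Exp Z=0$ and $\Exp{ZZ^\top}=0$,
both $f_1(Z)$ and $f_2(Z)$ have mean zero. So~(\ref{e:expand}) gives
$\Exp{\tilde E}=O(\eps^3)$, and {\it b)} follows from~(\ref{e:moments}).

For {\it c)}, the law of $Z$ and the event $\Good$ are both invariant under
$Z\mapsto e^{i\phi}Z$. For $Z\in\Good$, the function $t\mapsto q(tZ)$ is holomorphic near
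the closed unit disc and is $O(|t|^2)$. Therefore
\[
\int_0^{2\pi}q(e^{i\phi}Z)\,e^{ij\phi}\,d\phi=0,\qquad j=-1,0,1 .
\]
Averaging over the rotation shows that each entry of $1_\Good\,q(Z)$ has mean zero, and
so do its products with $Z$ and with $\bar Z$. The same then holds for its product with
$\vd=(Z+\bar Z)/2$. By~(\ref{e:split}), $\Exp{\tilde E}=O(e^{-c/\eps^2})$. The cross terms
in $\Exp{1_\Good\tilde ES\tilde E^\top}$ vanish, so
$\Exp{\tilde ES\tilde E^\top}=\Delta+O(\eps^4)$. This proves {\it c)}.

Finally, consider the estimated order. As $W(\mu)$ is real symmetric, every eigenvalue of
$W(\mu+Z)$ is within $\tau$ of one of its eigenvalues. If $\tau<\sqrt\eps\le\gamma^{-4}/4$,
exactly $n_x$ of them therefore exceed $\sqrt\eps$ in modulus. By~(\ref{e:tail}) the order
is wrong with probability $O(e^{-c/\eps})$. Because of the truncation, the first two
moments of $\hat E$ change by $O(\eps^{-2}e^{-c/\eps})$, which proves the statement
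following the theorem. \eop

\subsection{Proof of Theorem~\ref{t:lower}}

The whitened observation $(\ydm/\sigma,\Sigma_V^{-1/2}\ypm)$ is Gaussian, with identity
covariance and mean $m=(\mu/\sigma,\Sigma_V^{-1/2}\yp)$. Let $Y$ be a statistic that is
square integrable when the mean is $m_0$, and let $\psi(m)$ be its expectation at mean
$m$. Writing $e$ for the whitened noise at $m_0$, the likelihood ratio gives
\begin{equation}
\label{e:entire}
\psi(m_0+\zeta)=\mathcal E_{m_0}\big\{Y\exp(\zeta^\top e-\zeta^\top\zeta/2)\big\},\qquad
\|\psi(m_0+\zeta)\|^2\le\mathcal E_{m_0}\{\|Y\|^2\}\,\exp(\|\zeta\|^2).
\end{equation}
The inequality is Cauchy--Schwarz, and it also holds for complex $\zeta$. The integrand
is dominated locally uniformly in $\zeta$. Hence $\psi$ is entire and may be
differentiated under the expectation. This remains true if $Y$ is multiplied by a
polynomial in the observations.

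\medskip\noindent{\it Part a).}
All quantities are now evaluated at a running point $(\vt,\tilde x)\in\Ball$. We may
assume that the left-hand side is finite. Then $w^\top\yany$ is square integrable at some
point, which justifies the differentiations below. The score for $\vt_j$ is
$\ell_j^{\mathrm d}+\ell_j^{\mathrm p}$ and the score for $\tilde x$ is $\ell^x$, where
\[
\ell^{\mathrm d}=J^\top\vd/\sigma^2,\qquad
\ell_j^{\mathrm p}=(\partial_j\yp)^\top\Sigma_V^{-1}v,\qquad
\ell^x=\Gp^\top\Sigma_V^{-1}v .
\]
The density $\pi$ vanishes on the boundary of $\Ball$, and $\int\|\nabla\pi\|^2/\pi=O(1)$.

Put $g=w^\top(\yany-E(\vt)z)$. By~(\ref{e:oracle}),
$w^\top(\yany-\yf)=g+w^\top\Gf\Omega\ell^x$ and $|\Exp g|\le\beta$. Thus
\[
\var(w^\top\yany)\ge w^\top\Sigma_0w+\Exp{g^2}+2w^\top\Gf\Omega\,\Exp{g\ell^x}-\beta^2 .
\]
As a function of the observations, $g$ does not depend on $\tilde x$. Hence
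$\Exp{g\ell^x}=\nabla_{\tilde x}\Exp g$. Integrating by parts in $\tilde x$ shows that the
$\pi$-average of the third term is $O(\beta)$. It remains to prove
\begin{equation}
\label{e:goal}
\int\pi\,\Exp{g^2}\ge\int\pi\,w^\top\Delta w-c\eps^4 .
\end{equation}

Define $h=g-g_0$, where
\[
g_0=w^\top f_1(\vd)z=\eps^2\sum_j\ell_j^{\mathrm d}\,z^\top n_j,\qquad
n_j=\sum_lN_{jl}(\partial_lE)^\top w .
\]
The vectors $n_j$ and their first derivatives are $O(1)$, and
$\Exp{g_0^2}=w^\top\Delta w$. Since $\vd$ is centred and independent of $v$,
\[
\Exp{g_0z^\top}=0,\qquad \Exp{g_0\ell_j^{\mathrm p}z^\top}=0,\qquad
\Exp{g_0\ell_j^{\mathrm d}z^\top}=w^\top(\partial_jE)S .
\]
The last identity holds because $\Exp{f_1(\vd)\ell_j^{\mathrm d}}$ is $E'$ applied to the
$j$th column of $Q$, and $E'Q=E'$.

Let $\chi=\Exp{gz^\top}=\Exp{hz^\top}$. Differentiating the first expression, and then
using these identities, gives
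\[
\partial_j\chi=-w^\top(\partial_jE)S+\Exp{g(\ell_j^{\mathrm d}+\ell_j^{\mathrm p})z^\top}
=\Exp{h\ell_j^{\mathrm d}z^\top}+\Exp{h\ell_j^{\mathrm p}z^\top}.
\]
Multiply on the right by $\eps^2\pi n_j$, sum over $j$, and integrate by parts:
\[
\int\pi\,\Exp{hg_0}
=-\eps^2\sum_j\int\Big(\chi\,\partial_j(\pi n_j)+\pi\,\Exp{h\ell_j^{\mathrm p}z^\top}n_j\Big).
\]
The variables $z$ and $\ell_j^{\mathrm p}z$ have $O(1)$ second moments. Put
$\bar h=(\int\pi\Exp{h^2})^{1/2}$. By Cauchy--Schwarz the right-hand side is
$O(\eps^2\bar h)$. Therefore
\[
\int\pi\,\Exp{g^2}-\int\pi\,w^\top\Delta w\ \ge\ \bar h^2-2c\eps^2\bar h\ \ge\ -c^2\eps^4,
\]
which is~(\ref{e:goal}).

\medskip\noindent{\it Part b).}
Put $\Lambda=\lambda e^{1/\eps^2}$. Since $\eps\le\gamma$ we have
$\Lambda\ge e^{1/\gamma^2}$, so constant factors can be absorbed into powers of $\Lambda$.
Consider the parameters
\[
\vt=(A+tI,\,B,\,sC,\,sD,\,\xi),\qquad 0\le t\le r',\quad |s-1|\le r',\quad
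\|\tilde x-x\|\le r',
\]
where the constant $r'\le1/4$ is small enough for all of them to lie in $\Ball$. Let
$m(t,\tilde x)$ and $\yf(t,\tilde x)$ be the whitened mean and the future output at $s=1$.
Both are multiplied by $s$ when $s$ varies. With $Y=\yany$ in~(\ref{e:entire}), the bias is
\[
\varphi(s)=\psi\big(s\,m(t,\tilde x)\big)-s\,\yf(t,\tilde x).
\]
This is an entire function of $s$. We have $m(t,\tilde x)=O(1/\eps)$, and
$\Exp{\|\yany\|^2}=O(\lambda)$ at the centre. So~(\ref{e:entire}) gives
$\|\varphi\|\le\Lambda^c$ on $|s|\le2$. Also $\|\varphi\|\le\beta$ on the segment
$\mathcal I=[1-r',1+r']$.

The two-constants theorem~\cite[Section~4.3]{ransford} states that these bounds imply
$\|\varphi(s)\|\le\beta^{\omega(s)}\Lambda^{c(1-\omega(s))}$, where $\omega$ is the
harmonic measure of $\mathcal I$ in $\{|s|<2\}\setminus\mathcal I$. On the circle $|s|=1/2$
we have $\omega\ge\alpha$ for some $\alpha>0$ depending only on $r'$. Cauchy's estimate
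then gives
\[
\varphi'(0)=\psi'(0)\,m(t,\tilde x)-\yf(t,\tilde x)=O(\beta^\alpha\Lambda^c).
\]
Subtract this relation at $x$ from the relation at $\tilde x$. The record and the input
terms cancel. As $\tilde x$ ranges over a ball of radius $r'$, we obtain
\[
V\,\Gp(t)-\Gf(t)=O(\beta^\alpha\Lambda^c),\qquad 0\le t\le r' .
\]
Here $\Gp(t)$ and $\Gf(t)$ are formed from $(A+tI,C)$, and $V$ is the online block of
$\psi'(0)$ multiplied by $\Sigma_V^{-1/2}$. The matrix $V$ does not depend on $t$.

Now $\Gp(t)$ has degree at most $\Tp-1$ in $t$, whereas the first block row of $\Gf(t)$ is
$C(A+tI)^{\Tp}$. Taking the $\Tp$th finite difference, with step $r'/\Tp$, gives
$C=O(\beta^\alpha\Lambda^c)$. On the other hand $1/\gamma\le\|\Gp\|\le\gamma\|C\|$. Hence
$\beta\ge\Lambda^{-c}$ for a suitable constant, which proves {\it b)}.

\medskip\noindent{\it An experiment starting at rest.}
Part {\it b)} did not vary $\xi$. Changes of state basis preserve $\xi=0$, so
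Lemma~\ref{l:cond} and part {\it a)} also apply with $\xi$ deleted from the parameter.
This replaces $N$ in~(\ref{e:Delta}) by the inverse $N_0$ of the $(A,B,C,D)$ block of
$N^{-1}$. If $\xi=0$ and $\|\ud(k)\|\le\gamma$, then each sample of $\mu$ is $O(1)$ on the
complex ball, and so are its derivatives in $(A,B,C,D)$. The $\xi$ columns of $J$ have
blocks $\sqrt KCA^{k-1}$. The off-diagonal block of $N^{-1}$ is therefore $O(K^{-1/2})$.
By the Schur complement formula, the $(A,B,C,D)$ block of $N$ is $N_0+O(1/K)$. Since $E$
does not depend on $\xi$, the matrix $\Delta$ changes by $O(\eps^2/K)$. \eop

\end{document}
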